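# A short proof of uniqueness in Gabor phase retrieval for bandlimited signals sampled at twice the Nyquist rate in two frequency bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wellershoff proved that a signal in the Paley–Wiener space is determined, up to a global phase, by the magnitudes of its Gabor transform sampled at twice the Nyquist rate in any two distinct frequency bins. We give a short and elementary proof of this theorem. It rests on the uniqueness of Fourier coefficients, the fact that a non-zero entire function has at most countably many zeros, and the Weierstrass approximation theorem. It needs no Fock space, no Hadamard factorisation and no Müntz-type theorem.

**Keywords:** Phase retrieval, Gabor transform, Paley–Wiener space, Laplace transform, Weierstrass approximation theorem

**MSC Classification:** 94A12, 42B10

## 1 Introduction

### 1.1 Foreword: uniqueness in sampled Gabor phase retrieval

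Sampled Gabor phase retrieval asks whether a signal $f\in L^2(\mathbb R)$ can be identified from the magnitudes of its *Gabor transform*

$$\mathcal Gf(x,\omega):=2^{1/4}\int_{\mathbb R}f(t)\,\mathrm e^{-\pi(t-x)^2}\mathrm e^{-2\pi\mathrm it\omega}\,\mathrm dt$$

on a discrete set of points $(x,\omega)\in\mathbb R^2$. A constant factor of modulus one is invisible in such data. We therefore write $f\sim g$ if $f=cg$ for some $c\in\mathbb C$ with $|c|=1$.

No lattice of samples determines every signal in $L^2(\mathbb R)$ up to this equivalence [1]. The situation is better in the *Paley–Wiener space* $\mathrm{PW}_B^2$, where $B>0$, which consists of the functions

$$f(t)=\int_{-B}^B\widehat f(\xi)\,\mathrm e^{2\pi\mathrm i\xi t}\,\mathrm d\xi,\qquad \widehat f\in L^2([-B,B]).\tag{1}$$

For real-valued signals in this space, samples on $\frac1{4B}\mathbb Z\times\{0\}$ suffice [2]. The spacing $\frac1{4B}$ corresponds to twice the Nyquist rate. The first results for complex-valued signals used infinitely many frequency bins [3, 4]. Wellershoff then reduced their number to two.

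**Theorem 1** (Cf. Theorem 8 in [5] and Theorem 5 in [6]) *Let $B>0$ and let $\omega_0,\omega_1\in\mathbb R$ be distinct. Two signals in $\mathrm{PW}_B^2$ whose Gabor transforms have equal magnitudes on $\frac1{4B}\mathbb Z\times\{\omega_0,\omega_1\}$ differ by a constant factor of modulus one.*

This theorem has since been applied to wavelet phase retrieval [7].

### 1.2 Two frequency bins: earlier proofs and our contribution

The original proof [5] depends on a classification of the entire functions of finite order with equal magnitudes on two parallel lines [8]. The journal version [6] contains the simplest earlier proof that we know of. There, the sampling theorem shows that the Bargmann transforms of the two signals have equal magnitudes on two parallel lines. It follows that the difference of their zero multiplicities is periodic, and two cases arise.

- If the zeros agree, then a Fock space growth estimate and Hadamard's theorem show that the quotient of the transforms is the exponential of a quadratic polynomial. A comparison of coefficients shows that this polynomial is constant.
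- If the zeros differ, then one transform vanishes on an arithmetic progression. This is ruled out by an extension of Zalik's Müntz-type theorem [9] to complex shifts of the Gaussian.

**Question 1** Can Theorem 1 be proven without factorising entire functions and without Zalik's theorem?

We show that it can, by following a *value* of the quotient instead of its zeros and poles. Let $F$ and $G$ be the entire functions attached to the two signals in Section 2.1. Their quotient is periodic, so it takes the same value $c$ along an arithmetic progression. Thus $F-cG$ vanishes on that progression, whether or not $F$ and $G$ have the same zeros. Its values there are the moments of a function on a compact interval, and the Weierstrass approximation theorem gives $F=cG$. The complete argument is the proof of Theorem 3.

The ingredients have precedents, and our contribution is the way in which they are combined.

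- The sampling step is that of [2, 3, 5], phrased in terms of Fourier coefficients. The reflection identity (4) which it yields is classical; see Proposition 1 in [10].
- Magnitudes on two parallel lines were used in optics to locate zeros [11]. The resulting periodicity of the zeros is used by Mallat and Waldspurger [12], whose uniqueness theorem relies on factorisation in Hardy spaces, and in [5, 6, 8]. Liehr [13, Lemma 2.2] proves periodicity separately for the zeros and for the zero-free factor. Meromorphic quotients which are unimodular on lines appear in [10, 14].
- The closest relative of our argument that we know of is the proof of Theorem 5 in [15], on functions of exponential type. It too applies a uniqueness theorem, that of Fuchs or Carlson, to an auxiliary entire function. This is done under a smallness condition coupling the type with the spacing of the sampling set. Here, $B$ and $|\omega_1-\omega_0|$ are arbitrary.
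- A Laplace representation like (3) is Lemma 3.3 in [13]. Lemma 2(b) is the compactly supported case of a theorem of Lerch [16], and we include its classical proof.

None of the cited results is assumed below.

## 2 Preliminaries

### 2.1 The relation between the Gabor transform and the Laplace transform

For $L>0$ and $u\in L^1([-L,L])$, the *Laplace transform*

$$\mathcal Lu(z):=\int_{-L}^Lu(\xi)\,\mathrm e^{2\pi\xi z}\,\mathrm d\xi,\qquad z\in\mathbb C,$$

is an entire function. To a signal $f\in\mathrm{PW}_B^2$ we attach the Laplace transform

$$F(z):=\int_{-B}^B\widehat f(\xi)\,\mathrm e^{-\pi\xi^2}\mathrm e^{2\pi\xi z}\,\mathrm d\xi.\tag{2}$$

Insert (1) into the definition of $\mathcal Gf$. Fubini's theorem and the formula for the Fourier transform of a Gaussian give, for all $x,\omega\in\mathbb R$,

$$\mathcal Gf(x,\omega)=2^{1/4}\int_{-B}^B\widehat f(\xi)\,\mathrm e^{-\pi(\xi-\omega)^2}\mathrm e^{2\pi\mathrm ix(\xi-\omega)}\,\mathrm d\xi=2^{1/4}\mathrm e^{-\pi\omega^2-2\pi\mathrm ix\omega}\,F(\omega+\mathrm ix).\tag{3}$$

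### 2.2 Laplace transforms which vanish on an arithmetic progression

We need two classical facts, one for vertical and one for horizontal progressions.

**Lemma 2** *Let $L>0$ and $u\in L^1([-L,L])$. Each of the following conditions implies that $u=0$ almost everywhere.*

*(a) $\mathcal Lu\big(\frac{\mathrm ik}{2L}\big)=0$ for all $k\in\mathbb Z$.*

*(b) There are $z_0\in\mathbb C$ and $h>0$ such that $\mathcal Lu(z_0+kh)=0$ for $k=0,1,2,\dots$*

*Proof* Condition (a) says that all Fourier coefficients of $u$ on $[-L,L]$ vanish, so $u=0$.

Condition (b) says that $u(\xi)\mathrm e^{2\pi\xi z_0}$ integrates to zero against every polynomial in $\mathrm e^{2\pi h\xi}$. The map $\xi\mapsto\mathrm e^{2\pi h\xi}$ is a homeomorphism of $[-L,L]$ onto a compact interval. By the Weierstrass approximation theorem, these polynomials are therefore uniformly dense in $C([-L,L])$. Hence $u(\xi)\mathrm e^{2\pi\xi z_0}$ integrates to zero against every continuous function, so $u=0$. □

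## 3 The main result

**Theorem 3** (Main result; cf. Theorem 1) *Let $B>0$ and let $\omega_0<\omega_1$ be real numbers. For all $f,g\in\mathrm{PW}_B^2$,*

$$|\mathcal Gf|=|\mathcal Gg|\ \text{ on }\ \tfrac1{4B}\mathbb Z\times\{\omega_0,\omega_1\}\quad\iff\quad f\sim g.$$

*Proof* If $f\sim g$, then the magnitudes agree because $\mathcal G$ is linear. Conversely, suppose that the sampled magnitudes agree. There is nothing to prove if $f=g=0$, so by symmetry we may assume that $g\ne0$. Let $F$ and $G$ be attached to $f$ and $g$ by (2).

*Step 1: each frequency bin gives a reflection identity.* Fix $j\in\{0,1\}$. We claim that

$$F(\omega_j+z)\,\overline{F(\omega_j-\bar z)}=G(\omega_j+z)\,\overline{G(\omega_j-\bar z)},\qquad z\in\mathbb C.\tag{4}$$

Let $a(\xi):=\widehat f(\xi)\mathrm e^{-\pi\xi^2+2\pi\omega_j\xi}$, extended by zero outside $[-B,B]$. By Fubini's theorem, the left-hand side of (4) equals

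$$\iint_{\mathbb R^2}a(\xi)\overline{a(\eta)}\,\mathrm e^{2\pi(\xi-\eta)z}\,\mathrm d\xi\,\mathrm d\eta=\int_{-2B}^{2B}\left(\int_{\mathbb R}a(\eta+s)\overline{a(\eta)}\,\mathrm d\eta\right)\mathrm e^{2\pi sz}\,\mathrm ds.$$

The same computation applies to $G$. Hence the difference of the two sides of (4) is $\mathcal Lu(z)$ for some $u\in L^1([-2B,2B])$. For real $x$, we have

$$\mathcal Lu(\mathrm ix)=|F(\omega_j+\mathrm ix)|^2-|G(\omega_j+\mathrm ix)|^2.$$

By (3) and the hypothesis, this vanishes for $x\in\frac1{4B}\mathbb Z$. Lemma 2(a) with $L=2B$ gives $u=0$, which proves (4).

*Step 2: two reflections give a period.* Since $g\neq0$, Lemma 2 shows that the entire function $G$ is not identically zero. It thus has at most countably many zeros. Choose $x_0\in\mathbb R$ which is not the imaginary part of any of them, and set

$$q(\omega):=\frac{F(\omega+\mathrm ix_0)}{G(\omega+\mathrm ix_0)},\qquad\omega\in\mathbb R.$$

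Taking $z=\omega-\omega_j+\mathrm ix_0$ in (4) gives

$$q(\omega)\,\overline{q(2\omega_j-\omega)}=1,\qquad\omega\in\mathbb R,\quad j\in\{0,1\}.\tag{5}$$

In particular, $c:=q(\omega_0)$ has modulus one. Let $h:=2(\omega_1-\omega_0)>0$. Applying (5) with $j=1$ at $\omega+h$, and then with $j=0$ at $\omega$, we obtain

$$q(\omega+h)=\frac1{\,\overline{q(2\omega_0-\omega)}\,}=q(\omega),\qquad\omega\in\mathbb R.$$

*Step 3: the value $c$ is the global phase.* By periodicity, $q(\omega_0+kh)=c$ for every integer $k$. In other words,

$$(F-cG)(\omega_0+\mathrm ix_0+kh)=0,\qquad k\in\mathbb Z.$$

The function $F-cG$ is the Laplace transform of $(\widehat f(\xi)-c\,\widehat g(\xi))\,\mathrm e^{-\pi\xi^2}$ on $[-B,B]$. Lemma 2(b) gives $\widehat f=c\,\widehat g$, and hence $f=cg$. □

**Remark 1** Only the integrability of $\widehat f$ and $\widehat g$ was used. Theorem 3 therefore holds, with the same proof, for all signals of the form (1) with $\widehat f,\widehat g\in L^1([-B,B])$. Such signals are bounded, so their Gabor transforms are well-defined.
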